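# Posterior Sampling Is Minimax Optimal for Reinforcement Learning with Any Transition Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs whose transition probabilities come from a function approximator with unknown parameters, such as a multinomial logit (MNL) model, a linear mixture, or a softmax network. Optimality in this setting has so far been established one model at a time, for the dominant term and up to logarithms. We prove one theorem for all models: *under every prior, the Bayesian regret of unmodified posterior sampling is at most twice the minimax regret of the model class*. As usual, the minimax regret ranges over all state and action spaces and allows adversarial initial states. There is no assumption on the class and no additive term, so the guarantee is optimal in all parameters at once, including logarithmic factors and lower-order terms. The proof turns any problem that is hard for posterior sampling into one that is hard for every algorithm. For independent stages, we then determine the optimal Bayesian regret up to absolute constants through a one-stage fixed-point equation. The dependence on the horizon $H$ varies with the class. Over $K$ episodes, the dominant term is $\widetilde O(H^{3/2}\sqrt K)$ for softmax models with logits of bounded eluder dimension and entropy, but it is $\widetilde\Theta(H^2\sqrt K)$ for thresholds.

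## 1 Introduction

Function approximation lets reinforcement learning (RL) handle very large state and action spaces, and its theory seeks regret bounds that do not depend on their size. For linear mixture MDPs, this goal has largely been met (Ayoub et al., 2020; Zhou et al., 2021; Zhou and Gu, 2022).

Practical transition models are non-linear and usually end in a softmax layer. Hwang and Oh (2023) therefore introduced MDPs with MNL transitions. Li et al. (2024), who view this model as the last layer of a neural network, obtained regret $\widetilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$. Here $d$ is the feature dimension and $\kappa$ measures the non-linearity. Park et al. (2024) proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound, and Boudart et al. (2026) gave variance-aware upper and lower bounds.

These works share a method: design a confidence set for the model, design a hard instance, and compare the two rates. The work must be repeated for each model, and it settles only the dominant term. The other terms matter, since $\kappa^{-1}$ can be exponential in the parameter norm. General theories leave gaps as well. The eluder dimension gives upper bounds only, and the bounds given by the decision-estimation coefficient differ by a factor that grows with the size of the class. This leads to the question:

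> *Is there one simple algorithm that is optimal for every transition function approximator, in every regime of the parameters?*

We show that posterior sampling for RL (PSRL) is such an algorithm for the Bayesian regret. Our contributions are the following.

- **Optimality for every class.** Our main result, Theorem 1, shows that the worst-case Bayesian regret of PSRL lies between the frequentist minimax regret and twice that value. The class, the prior, $H$ and $K$ are arbitrary. For MNL mixture MDPs, this is optimality in all problem parameters simultaneously. The theorem also covers non-stationary transitions, a direction raised by Li et al. (2024).

- **The dependence on the horizon.** For priors that are independent across stages, Theorem 2 determines the optimal regret of every class up to absolute constants, from a quantity involving a single stage. It implies that the MDP is at most $12H^2$ times harder than the corresponding contextual bandit.

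- **Explicit rates.** We illustrate the theory on softmax models with non-linear logits (Theorem 3) and on thresholds (Theorem 4). The second example shows that the familiar improvement from $H^2$ to $H^{3/2}$ is impossible for some classes.

**Table 1.** Comparison with previous work. The quantity $\bar\sigma\le 1/2$ is a normalized variance, and $\lambda^*$ and $\Gamma$ are defined in Section 5.

| Reference | Model class | Criterion | Regret |
|---|---|---|---|
| Li et al. (2024) | MNL | frequentist | $\widetilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$ |
| Boudart et al. (2026) | MNL | frequentist | $\widetilde O(dH^2\bar\sigma\sqrt K)$, dominant term |
| Goo and Hong (2026) | linear mixture | Bayesian | $\widetilde O(d\sqrt{H^3K})$, dominant term |
| **Theorem 1** | **any** | Bayesian | **at most $2\times$ minimax** |
| Theorem 2 | any stagewise class | Bayesian, independent stages | $\Theta(HK\lambda^*)$ |
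| Theorem 3 | softmax, general logits | minimax and Bayesian | $O(\sqrt{H^3K\Gamma}+e^{4B}H^2\Gamma)$ |

**Organization.** Section 2 discusses related work and Section 3 gives the setup. Section 4 presents the main theorem, Section 5 studies the dependence on $H$, and Section 6 concludes. All proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $[t]_{[a,b]}$ is $t$ clipped to $[a,b]$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms.

## 2 Related Work

**Posterior Sampling.** PSRL is due to Strens (2000) and was analyzed by Osband et al. (2013). Russo and Van Roy (2014) showed that Thompson sampling inherits the guarantees proved for algorithms based on upper confidence bounds. We use their basic identity, that the sampled and true parameters have the same posterior law. Theorem 1 extends their principle to the guarantees of *arbitrary* algorithms. Li and Luo (2024) studied PSRL in linear mixture MDPs. The closest RL result is by Goo and Hong (2026), who prove leading-order minimax optimality under arbitrary priors for tabular and linear mixture MDPs.

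Sellke and Valiant (2026) prove that Thompson sampling with independent arms makes at most twice as many *mistakes* as any policy on the same problem. Our statement concerns regret, allows any structure, and compares worst cases. Terenin and Negrea (2025) relate Thompson sampling priors to equalizing adversaries in online learning. Charging a Bayesian learner until it is indifferent is the idea behind the fair charges of Weber (1992).

**RL with General Function Approximation.** Upper bounds in terms of the eluder dimension were given by Russo and Van Roy (2013), Osband and Van Roy (2014) and Ayoub et al. (2020). Wang et al. (2024) obtained horizon-free versions. The decision-estimation coefficient (Foster et al., 2021, 2023) gives upper and lower bounds for any fixed decision problem, with a gap governed by the estimation complexity. We take the worst case over all problems built on a given approximator, and for this criterion our gap is a factor of two.

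**Total Variation between Products.** Avital et al. (2026) characterize the total variation distance between product measures up to constants. Our Lemmas 2 and 3 are estimates of that kind. We include short proofs, and the upper bound applies to dependent sequences.

## 3 Problem Setup

We separate the function approximator, which contains everything unknown, from the task in which it is used.

**Definition 1 (Model class).** A model class consists of a set $\mathcal X$ of inputs, a finite outcome set $\mathcal Y_x$ for each $x\in\mathcal X$, a parameter space $\Theta$, and distributions $p_h^\theta(\cdot\mid x)$ on $\mathcal Y_x$ for $h\in[H]$, measurable in $\theta$.

**Definition 2 (Task).** A task $\mathcal T$ consists of disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$ and finite action sets. Each state-action pair has a reward $r(s,a)\in[0,1]$, an input $x(s,a)\in\mathcal X$, and distinct successor states $\sigma(s,a,y)$ for $y\in\mathcal Y_{x(s,a)}$. Under parameter $\theta$, action $a$ in state $s\in\mathcal S_h$ leads to $\sigma(s,a,y)\in\mathcal S_{h+1}$ with probability $p_h^\theta(y\mid x(s,a))$.

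**Remark 1.** In an MNL mixture MDP, the input is the list $x=(\phi_1,\dots,\phi_u)$ of features of the reachable states, and $p_h^\theta(j\mid x)\propto\exp(\phi_j^\top\theta_h)$, with $\|\phi_j\|_2\le1$ and $\|\theta_h\|_2\le B$. A bound $U$ on the number of reachable states is a restriction on $\mathcal X$. So is a lower bound $\kappa$ on products of two outcome probabilities. Linear mixture MDPs have $p_h^\theta(j\mid x)=\phi_j^\top\theta_h$. Homogeneous MDPs correspond to the restriction $\theta_1=\dots=\theta_H$ on $\Theta$.

**Learning Protocol.** An *instance* is a pair $(\theta^*,\rho)$. The *initial-state rule* $\rho$ maps the trajectories of earlier episodes to a distribution on $\mathcal S_1$. Initial states may thus be adversarial, as in Jin et al. (2020); the upper bounds of Li et al. (2024) also leave them unrestricted. The learner knows the class and the task, but not the instance.

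In episode $k$, the learner sees the *history* $\tau_k$, which consists of the earlier trajectories and the new initial state $s_{k,1}$. It then runs a policy $\pi_k$, chosen possibly at random from the finite set $\Pi$ of deterministic Markov policies. Let $V_\theta^\pi(s)\in[0,H]$ be the expected total reward of $\pi$ from $s$. The regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V_{\theta^*}^{\pi}(s_{k,1})-V_{\theta^*}^{\pi_k}(s_{k,1})\Big).$$

**Minimax and Bayesian Regret.** The minimax regret of the class is

$$\mathfrak R(K,H)=\sup_{\mathcal T}\ \inf_{\text{learner}}\ \sup_{(\theta^*,\rho)}\mathbb E[\mathrm{Reg}(K)].$$

This is the best possible bound that does not depend on the numbers of states and actions. A *prior* $\mu$ is a distribution over instances. The *Bayesian regret* is $\mathbb E[\mathrm{Reg}(K)]$ with $(\theta^*,\rho)\sim\mu$.

## 4 Minimax Optimal Algorithm

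### 4.1 Posterior Sampling

> **Algorithm 1 (PSRL).** For $k=1,\dots,K$:
> 1. Observe $s_{k,1}$ and draw $\hat\theta_k$ from the posterior law of $\theta^*$ given $\tau_k$.
> 2. Compute an optimal policy for $\hat\theta_k$, with a fixed tie-breaking rule, and run it.

If $\rho$ is independent of $\theta^*$ under the prior, the posterior uses only the likelihood of the observed transitions. Let $\mathfrak P(K,H)$ be the supremum of the Bayesian regret of PSRL over all tasks and priors.

### 4.2 Hard Task Construction

For a general class, no formula for $\mathfrak R$ is available to compare against. We therefore start from a task on which PSRL has large regret and modify it so that every learner has large regret.

A learner can beat PSRL by choosing policies with a higher posterior mean value, or policies that are more informative. We cancel both advantages by charging, at history $\tau$ with initial state $s$, the price

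$$c_\tau(\pi)=\mathbb E\big[V^\pi_{\theta^*}(s)\mid\tau\big]-\mathbb E\big[\text{future regret of PSRL}\mid\tau,\ \pi\text{ is run now}\big].$$

With these prices, all policies are equally good for a Bayesian learner. The prices do not affect the comparison between the sampled policy and the originally optimal one, because the two have the same posterior law and so the same expected price. Finally, prices are known numbers, so they can be written into the rewards of a new task.

Section 5 needs a more general version. A *comparator* is a measurable map $\alpha(\tau,\theta)\in\Pi$. Its *matching learner* draws $\hat\theta_k$ from the posterior and runs $\alpha(\tau_k,\hat\theta_k)$. Along the run of this learner, define

$$\mathrm{Gap}(\alpha)=\mathbb E\sum_{k=1}^K\Big(V_{\theta^*}^{\alpha(\tau_k,\theta^*)}(s_{k,1})-V_{\theta^*}^{\alpha(\tau_k,\hat\theta_k)}(s_{k,1})\Big).\tag{1}$$

If $\alpha(\tau,\theta)$ is the optimal policy for $\theta$, this is the Bayesian regret of PSRL.

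**Lemma 1 (Pricing).** *Fix a task $\mathcal T$, a prior $\mu$ and a comparator $\alpha$. There are a task $\mathcal T'$, with the same horizon and using only inputs of $\mathcal T$, and a map $\rho\mapsto\rho'$ between initial-state rules, with the following property. If $(\theta^*,\rho)\sim\mu$, every learner facing $(\theta^*,\rho')$ on $\mathcal T'$ has Bayesian regret at least $\mathrm{Gap}(\alpha)/2$.*

### 4.3 Regret Guarantee

**Theorem 1.** *Let the model class, $H$ and $K$ be arbitrary.*

*(a) If PSRL has Bayesian regret $R$ on some task and prior, then there are a task and a prior, with the same law of $\theta^*$, on which every learner has Bayesian regret at least $R/2$.*

*(b) We have*
$$\mathfrak R(K,H)\ \le\ \mathfrak P(K,H)\ \le\ 2\,\mathfrak R(K,H).$$

*(c) The constant $2$ in (a) cannot be improved.*

By (a), if any algorithm guarantees $\mathbb E[\mathrm{Reg}(K)]\le b(\theta^*)$ on all tasks and instances, then PSRL has Bayesian regret at most $2\,\mathbb E[b(\theta^*)]$ under every prior. That algorithm need not use confidence sets or be tractable. Conversely, a lower bound for all algorithms follows from analyzing PSRL alone.

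**Remark 2 (MNL mixture MDPs).** Theorem 1 holds for every value of $(d,B,U,\kappa,H,K)$. Suppose $\theta^*$ is uniform on the product of the parameter balls and independent of $\rho$. The posterior is then log-concave, so it can be sampled in polynomial time to total variation accuracy $1/(HK^2)$ (Lovász and Vempala, 2007). This error adds at most $1$ to the regret. Each episode needs one such sample and one pass of dynamic programming. Unlike in the online algorithm of Li et al. (2024), the cost per episode grows with $k$.

**Remark 3 (Variants).** The same proof covers two other settings (Appendix A.3).

- *Non-stationary transitions.* The parameter may be a sequence with one model per episode, restricted to any set, such as one given by a variation budget. PSRL is then within a factor of two of the minimax dynamic regret.
- *Total reward at most one.* Under this normalization, Zhou and Gu (2022) prove regret $\widetilde O(d\sqrt K+d^2)$ for homogeneous linear mixture MDPs with bounded features and parameters. PSRL inherits this horizon-free bound under every prior on that class.

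**Remark 4 (Scope).** The theorem compares worst cases over tasks. On a particular task, other algorithms can do much better than posterior sampling (Russo and Van Roy, 2018). The task $\mathcal T'$ has many states and actions and uses adaptive initial states, so bounds that rely on small state or action spaces, or on a fixed initial state, do not transfer. The guarantee for PSRL is an average over the prior, and the regret at a particular parameter can be larger (Hamidi and Bayati, 2020).

## 5 Dependence on the Horizon

We now turn to the value of the optimal regret. In this section $H\ge2$ and the class is *stagewise*, meaning that $\Theta=\Theta_0^H$ and $p_h^\theta=p^{\theta_h}$. We also assume that $\mathcal X$ contains a *null input* with a single outcome. Inhomogeneous MNL mixture MDPs have both properties.

### 5.1 A One-Stage Characterization

For $\lambda>0$, define the truncated chi-square divergence

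$$D_\lambda(p\|q)=\sum_y\min\Big\{|p_y-q_y|,\ \frac{(p_y-q_y)^2}{\lambda q_y}\Big\},$$

where the second entry is $+\infty$ if $q_y=0$. It is non-increasing in $\lambda$ and at most $D_0(p\|q):=\|p-q\|_1$.

**Definition 3 (Query experiment).** Draw $\vartheta^*$ from a finitely supported prior on $\Theta_0$. In round $k$, draw a fresh posterior sample $\hat\vartheta_k$, choose an input $x_k$ as a function of $\hat\vartheta_k$ and the earlier samples and outcomes, and observe $y_k\sim p^{\vartheta^*}(\cdot\mid x_k)$. Let $\bar p_k$ be the posterior mean of $p^{\vartheta^*}$ before round $k$. Define

$$\Psi_K(\lambda)=\sup\ \mathbb E\sum_{k=1}^K D_\lambda\big(p^{\hat\vartheta_k}(\cdot\mid x_k)\,\big\|\,\bar p_k(\cdot\mid x_k)\big),$$

where the supremum is over priors and query rules. The *critical radius* is

$$\lambda^*=\sup\{\lambda\in(0,1]:\ H\,\Psi_K(\lambda)\ge\lambda K\},\qquad\sup\emptyset=0.$$

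The function $\Psi_K$ involves no states, rewards or horizon. An *independent setup* consists of a task, a fixed initial-state rule, and a finitely supported prior under which $\theta_1^*,\dots,\theta_H^*$ are independent. Let $\mathfrak R^\otimes$ be the supremum, over independent setups, of the smallest Bayesian regret of any learner. Let $\mathfrak P^\otimes$ be the corresponding supremum for PSRL. Note that $\mathfrak R^\otimes\le\mathfrak R$.

**Theorem 2.** *For every stagewise class,*
$$\tfrac1{576}\,HK\lambda^*\ \le\ \mathfrak R^\otimes(K,H)\ \le\ \mathfrak P^\otimes(K,H)\ \le\ 3\,HK\lambda^*.$$

For example, if $\Psi_K(\lambda)$ has order $a/\lambda+b$ near the critical radius, the regret has order $\min\{HK,\sqrt{aH^3K}+bH^2\}$.

A task with $H=2$ is a contextual bandit whose reward is a known function of one outcome. Li et al. (2024) embed logistic bandits into MDPs to prove a lower bound. For independent stages, the following converse holds for every class.

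**Corollary 1.** $\mathfrak P^\otimes(K,H)\le12H^2\,\mathfrak R(K,2)$.

### 5.2 Two Examples

Both examples concern the frequentist minimax regret and allow arbitrary priors.

**Softmax with general logits.** Let $\Theta_0=\mathcal F$ be a class of functions $\mathcal Z\to[-B,B]$. Inputs are lists $x=(z_1,\dots,z_u)$ of any length, and $p^f(j\mid x)\propto e^{f(z_j)}$. Let $N$ be the size of the smallest subset of $\mathcal F$ that is $(HK)^{-2}$-dense in the supremum norm.

Let $d_E\ge1$ bound the eluder dimension, at scale $K^{-1/2}$, of the log-odds functions $(z,z')\mapsto f(z)-f(z')$. Explicitly, $d_E$ bounds the length of any sequence of pairs $\zeta_1,\zeta_2,\dots$ with the following property for some $\epsilon\ge K^{-1/2}$. For each $i$, some difference $\Delta$ of two log-odds functions satisfies $\sum_{j<i}\Delta(\zeta_j)^2\le\epsilon^2$ and $|\Delta(\zeta_i)|>\epsilon$.

**Theorem 3.** *With $\Gamma=d_E\log(2NK)\log(2K)$,*
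$$\mathfrak R(K,H)\le\mathfrak P(K,H)=O\big(\sqrt{H^3K\Gamma}+e^{4B}H^2\Gamma\big).$$

The bound does not involve the number of reachable states. For linear logits, $d_E=\widetilde O(d)$ (Russo and Van Roy, 2013) and $\Gamma=\widetilde O(d^2)$. The dominant term then has the order of the lower bound of Park et al. (2024). We have not optimized the second term.

**Thresholds.** Let $\Theta_0=[M]$. Besides the null input, there are inputs $x\in[M]$ with the deterministic outcome $\mathbf 1\{\vartheta\le x\}$.

**Theorem 4.** *For thresholds and all $H^2\le K\le M^2$,*
$$\Omega\big(H^2\sqrt K\big)\le\mathfrak R(K,H)\le16H^2\sqrt{K\log M}.$$

Thus a class can have bandit regret $O(\sqrt{K\log M})$ and still force the full factor $H^2$. No general variance argument can reduce the factor in Corollary 1.

## 6 Conclusion and Future Work

We showed that the Bayesian regret of posterior sampling is within a factor of two of the minimax regret for every transition function approximator. For independent stages, we also characterized the optimal rate up to absolute constants.

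Three questions remain. The first is whether a comparable theorem holds with a fixed initial state or a bounded number of actions. The second is how far $\mathfrak R$ can exceed $\mathfrak R^\otimes$, since for correlated stages Theorem 2 gives only a lower bound. The third is whether constant-factor optimality for MNL mixture MDPs can be achieved by an efficient frequentist algorithm, or with constant cost per episode.

## A Omitted Proofs for Section 4

### A.1 Proof of Lemma 1

**Posteriors do not depend on the learner.** For a history $\tau$ of $\mathcal T$, let $\ell_{\theta,\rho}(\tau)$ be the product of the probabilities of its initial states and outcomes. The outcomes can be read from $\tau$ because successor states are distinct.

Under any learner, the probability of $(\tau_k,\pi_1,\dots,\pi_k)$ is $\ell_{\theta,\rho}(\tau_k)$ times a factor that does not depend on the instance. Given these variables, the instance therefore has law $\mu_{\tau_k}\propto\ell_{\theta,\rho}(\tau_k)\,\mu$. Hence the conditional law of $\tau_{k+1}$ depends only on $(\tau_k,\pi_k)$. We write $\mathbb E_\tau$ for expectation under $\mu_\tau$.

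A history with $\int\ell_{\theta,\rho}(\tau)\,d\mu=0$ has probability zero under every learner. At such histories we set all prices to zero.

**Prices.** Let $\tau$ be any other history, in episode $k$ and with current initial state $s$. Let $G(\tau)$ be the expected sum of the terms $k,\dots,K$ of (1), when the instance has law $\mu_\tau$ and the matching learner is run from $\tau$ onwards. Put $G(\tau_{K+1})=0$. Then $\mathbb E[G(\tau_1)]=\mathrm{Gap}(\alpha)$. For $\pi\in\Pi$, define

$$G^+_\tau(\pi)=\mathbb E[G(\tau_{k+1})\mid\tau_k=\tau,\pi_k=\pi],\qquad c_\tau(\pi)=\mathbb E_\tau[V^\pi_{\theta^*}(s)]-G^+_\tau(\pi).\tag{2}$$

Let $q_\tau$ be the law of $\alpha(\tau,\theta^*)$ under $\mu_\tau$. The matching learner draws its policy from $q_\tau$, independently of the instance. Therefore

$$\begin{aligned}G(\tau)&=\mathbb E_\tau\big[V_{\theta^*}^{\alpha(\tau,\theta^*)}(s)\big]-\sum_\pi q_\tau(\pi)\,c_\tau(\pi)\\&=\mathbb E_\tau\big[V_{\theta^*}^{\alpha(\tau,\theta^*)}(s)-c_\tau(\alpha(\tau,\theta^*))\big]\ \le\ \mathbb E_\tau\max_{\pi\in\Pi}\big\{V_{\theta^*}^\pi(s)-c_\tau(\pi)\big\}.\end{aligned}\tag{3}$$

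Let $m_\tau=\min_\pi c_\tau(\pi)$ and $\Pi_\tau=\{\pi:c_\tau(\pi)\le m_\tau+H\}$. For every $\theta$, a policy outside $\Pi_\tau$ has $V_\theta^\pi(s)-c_\tau(\pi)<-m_\tau$, while a cheapest policy attains at least $-m_\tau$. So the maximum in (3) may be restricted to $\Pi_\tau$.

**The task $\mathcal T'$.** Its initial states are the finitely many histories $\tau$ of $\mathcal T$. The actions at $\tau$ are the policies in $\Pi_\tau$. Its later states are triples $(\tau,\pi,s)$ with $\pi\in\Pi_\tau$, and each has a single action.

Once $\pi$ is chosen, $\mathcal T'$ simulates $\pi$ on $\mathcal T$ from the current initial state of $\tau$. At every stage, including the first, if the simulated state is $s$, then the input is $x(s,\pi(s))$, outcome $y$ leads to $(\tau,\pi,\sigma(s,\pi(s),y))$, and the reward is

$$\frac12\Big(r(s,\pi(s))+1-\frac{c_\tau(\pi)-m_\tau}{H}\Big)\in[0,1].$$

If $s$ is the current initial state of $\tau$, the value of choosing $\pi$ at $\tau$ is thus

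$$\tfrac12\big(V_\theta^\pi(s)-c_\tau(\pi)+m_\tau+H\big).\tag{4}$$

The rule $\rho'$ applies $\rho$ to the simulated past trajectories, draws an initial state of $\mathcal T$, and outputs the resulting history.

**Regret of an arbitrary learner.** A learner on $\mathcal T'$ induces a learner on $\mathcal T$ that picks $\pi_k\in\Pi_{\tau_k}$, so the first step applies to it. Let $\delta_k$ be its regret on $\mathcal T'$ in episode $k$. Using (4), then (3) and (2),

$$\begin{aligned}2\,\mathbb E[\delta_k\mid\tau_k,\pi_k]&=\mathbb E_{\tau_k}\max_{\pi\in\Pi_{\tau_k}}\big\{V^\pi_{\theta^*}(s_{k,1})-c_{\tau_k}(\pi)\big\}-\Big(\mathbb E_{\tau_k}[V^{\pi_k}_{\theta^*}(s_{k,1})]-c_{\tau_k}(\pi_k)\Big)\\&\ge G(\tau_k)-G^+_{\tau_k}(\pi_k).\end{aligned}$$

Hence $2\,\mathbb E[\delta_k]\ge\mathbb E[G(\tau_k)]-\mathbb E[G(\tau_{k+1})]$. The law of $\tau_1$ does not depend on the learner, so summing over $k$ gives $2\,\mathbb E[\mathrm{Reg}(K)]\ge\mathrm{Gap}(\alpha)$. ∎

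### A.2 Proof of Theorem 1

**(a)** Apply Lemma 1 with $\alpha(\tau,\theta)$ equal to the optimal policy for $\theta$.

**(b)** The worst-case regret of a learner is at least its Bayesian regret, so (a) gives $\mathfrak P\le2\mathfrak R$.

The other inequality is standard minimax duality (see, e.g., Lattimore and Szepesvári, 2019). A fixed task has finitely many deterministic learners. Each instance gives a bounded vector that lists their expected regrets. Choose finitely many instances whose vectors form an $\varepsilon$-net in the maximum norm.

For every prior on this net, PSRL has Bayesian regret at most $\mathfrak P$. Since PSRL is a mixture of deterministic learners, so does one of them. By von Neumann's theorem, some randomized learner has expected regret at most $\mathfrak P$ on every instance of the net, and hence at most $\mathfrak P+\varepsilon$ on every instance. Let $\varepsilon\to0$.

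**(c)** Let $K=1$ and $\Theta=\{0,1\}$, with a single input whose outcome is $\theta$. Let $\Pr(\theta^*=1)=q$. Consider the task in which the first action guesses the outcome, and a correct guess pays $1$ at each later stage. PSRL has Bayesian regret $2q(1-q)(H-1)$. On any task, running the optimal policy for $\theta=0$ has Bayesian regret at most $qH$. The ratio tends to $2$ as $q\to0$ and $H\to\infty$. ∎

### A.3 The Variants in Remark 3

The proofs of Lemma 1 and of parts (a) and (b) never use that the outcome laws agree across episodes. For non-stationary transitions, add an episode index to $p_h^\theta$ and $V_\theta^\pi$.

If total rewards are at most one, use $\Pi_\tau=\{\pi:c_\tau(\pi)\le m_\tau+1\}$ and the reward $\frac12\big(r(s,\pi(s))+(1-c_\tau(\pi)+m_\tau)/H\big)$. Then $\mathcal T'$ also has total reward at most one, and the argument is unchanged.

## B Omitted Proofs for Section 5

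### B.1 Useful Lemmas

**Lemma 2.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite-valued sequence $(y_1,\dots,y_n)$, generated by kernels $p_h(\cdot\mid y_{<h})$ and $q_h(\cdot\mid y_{<h})$. For every function $F$ of the sequence with values in $[0,1]$ and every $\lambda\in(0,1]$,*
$$\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F\le\frac\lambda4+2\sum_{h=1}^n\mathbb E_{\mathbb Q}D_\lambda(p_h\|q_h).$$

*Proof.* Let $W_h(y_{\le h})$ be the expectation of $F$ when the remaining outcomes are drawn from the kernels of $\mathbb P$. Let $\varphi(w)=w+\lambda(w-\frac12)^2$, so that $0\le\varphi'\le2$ on $[0,1]$.

Fix $y_{<h}$, write $p,q$ for the two kernels there, and put $\Delta_y=W_h(y_{<h},y)-W_{h-1}(y_{<h})$. Then $\sum_yp_y\Delta_y=0$ and $|\Delta_y|\le1$. Since $\varphi$ is quadratic,

$$\varphi(W_{h-1})-\sum_yq_y\,\varphi(W_{h-1}+\Delta_y)=\sum_y\Big(\varphi'(W_{h-1})(p_y-q_y)\Delta_y-\lambda q_y\Delta_y^2\Big).$$

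Each summand on the right is at most $2|p_y-q_y||\Delta_y|-\lambda q_y\Delta_y^2$. This is bounded both by $2|p_y-q_y|$ and by $(p_y-q_y)^2/(\lambda q_y)$, so the right side is at most $2D_\lambda(p\|q)$. Take expectations under $\mathbb Q$ and sum over $h$. The claim follows from $\varphi(W_0)\ge\mathbb E_{\mathbb P}F$ and $\varphi(F)\le F+\lambda/4$. ∎

**Lemma 3.** *Let $p\ll q$ be laws on a finite set, and let $\lambda\in(0,1]$. If $nD_\lambda(p\|q)\ge\lambda$, then some $F$ with values in $[0,1]$ satisfies $\mathbb E_{p^{\otimes n}}F-\mathbb E_{q^{\otimes n}}F\ge\lambda/12$.*

*Proof.* Put $u=p/q-1$, $g=[u/\lambda]_{[-1,1]}$ and $D=D_\lambda(p\|q)$. Then $D=\mathbb E_q[ug]=\mathbb E_pg-\mathbb E_qg$. Since $g^2\le ug/\lambda$ and $|g|\le1$,

$$\mathbb E_qg^2\le D/\lambda,\qquad\mathbb E_pg^2=\mathbb E_q[(1+u)g^2]\le2D/\lambda.$$

Let $m=\lceil\lambda/D\rceil\le n$, so that $(m-1)D<\lambda\le mD$. Define

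$$S=\sum_{j\le m}g(y_j)-(m-1)\mathbb E_qg,\qquad C(t)=[t]_{[-4,4]}.$$

Change the laws of $y_1,\dots,y_m$ from $q$ to $p$ one at a time. At the $i$-th change, $T=S-g(y_i)$ is independent of $y_i$. Its mean is $(i-1)D\in[0,1]$ and its variance is at most $2$. Thus $\mathbb E[T^2]\le3$ and $\Pr(|T|\le3)\ge2/3$.

Since $\mathbb E_qu=0$, this change increases $\mathbb E[C(S)]$ by

$$\mathbb E_T\,\mathbb E_q\big[u\,(C(T+g)-C(T))\big].$$

The integrand is non-negative because $u$ and $g$ have the same sign, and it equals $ug$ when $|T|\le3$. Each change therefore adds at least $2D/3$, for a total of at least $2\lambda/3$. Take $F=(C(S)+4)/8$. ∎

**Lemma 4.** *Write $x_{k,h}$ for the input used at stage $h$ of episode $k$. For every prior and $\lambda\in(0,1]$, PSRL satisfies*
$$\mathbb E[\mathrm{Reg}(K)]\le\frac{\lambda HK}4+2H\sum_{k,h}\mathbb E\,D_\lambda\big(p^{\hat\theta_{k,h}}(\cdot\mid x_{k,h})\,\big\|\,p^{\theta_h^*}(\cdot\mid x_{k,h})\big).$$
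*In an independent setup, the bound also holds with $p^{\theta_h^*}$ replaced by its posterior mean $\bar p_{k,h}$ given $\tau_k$.*

*Proof.* The pairs $(\tau_k,\theta^*)$ and $(\tau_k,\hat\theta_k)$ have the same law. The expected regret in episode $k$ is therefore $\mathbb E[V^{\pi_k}_{\hat\theta_k}(s_{k,1})-V^{\pi_k}_{\theta^*}(s_{k,1})]$. Condition on $(\tau_k,\hat\theta_k,\theta^*)$ and apply Lemma 2, with $F$ equal to the total reward divided by $H$.

In an independent setup, the posterior is a product over stages, and the probability of a trajectory has one factor per stage. Given $(\tau_k,\hat\theta_k)$ alone, the trajectory is thus generated by the kernels $\bar p_{k,h}$. Apply Lemma 2 with this law as $\mathbb Q$. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Fix an independent setup and a stage $h$. The posterior of $\theta_h^*$ depends only on the inputs and outcomes of stage $h$, and the coordinates of $\hat\theta_k$ are sampled independently.

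Let $\omega$ consist of the parameters of the other stages, the random seeds that generate their samples and outcomes, and the seeds that generate the initial states. Then $\omega$ is independent of $\theta_h^*$ and of the seeds of stage $h$. Given $\omega$, the input $x_{k,h}$ is a function of $\hat\theta_{k,h}$ and the earlier samples and outcomes of stage $h$. So, conditionally on $\omega$, stage $h$ is a query experiment. Lemma 4 gives

$$\mathbb E[\mathrm{Reg}(K)]\le\lambda HK/4+2H^2\Psi_K(\lambda).$$

For $\lambda\in(\lambda^*,1]$ we have $H\Psi_K(\lambda)<\lambda K$, so the bound is at most $3HK\lambda$. Let $\lambda\downarrow\lambda^*$. If $\lambda^*=1$, use $\mathrm{Reg}(K)\le HK$. The middle inequality of the theorem holds by definition.

**Lower bound.** Suppose $\lambda^*>0$ and fix $0<\lambda<\lambda^*/6$. Since $\Psi_K$ is non-increasing, $H\Psi_K(\lambda)>6\lambda K$.

Let $L=\lceil K/2\rceil$ and $n=\lfloor H/2\rfloor\ge H/3$. Conditionally on its first $L$ rounds, the rest of a query experiment is again a query experiment. Hence $\Psi_K\le2\Psi_L$, and some experiment of length $L$, with prior $\nu$, has value $\psi>3\lambda K/H$. As $2L-1\le K$,

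$$\frac{n\psi}{2L-1}\ge\lambda.\tag{5}$$

We run $n$ copies of this experiment at the first $n$ stages. Random delays spread their contributions evenly over the episodes. The prior is $\nu^{\otimes H}$, and the task and rule are as follows.

- In the first episode, the initial-state rule draws independent delays $t_1,\dots,t_n$, uniform on $\{0,\dots,2L-2\}$. Every state records the episode number, the delays, and all actions and outcomes so far.
- The action at stage 1 is a vector $(\vartheta_1,\dots,\vartheta_n)\in(\operatorname{supp}\nu)^n$. Later states have one action.
- If $h\le n$ and $k-t_h\in[L]$, then stage $h$ of episode $k$ carries out round $k-t_h$ of the experiment. It uses the $h$-th coordinates of the actions as its samples. All other inputs are null.
- For $h\le n$, let $Z_h$ consist of $t_h$, the earlier samples and outcomes of stage $h$, the current $\vartheta_h$, and the current outcome. The first $n$ stages pay nothing. Each later stage pays $F_k(Z_1,\dots,Z_n)\in[0,1]$, where $F_k$ is chosen below.

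Let $\alpha(\tau,\theta)$ be the policy that plays $(\theta_1,\dots,\theta_n)$. The action of the matching learner is a posterior sample, so the first $n$ stages evolve as independent, identically distributed delayed copies of the experiment. Their laws do not depend on the functions $F_k$.

Fix $k\in\{L,\dots,2L-1\}$, and let $q$ be the law of $Z_h$ in episode $k$. Under $q$, given the other coordinates of $Z_h$, the current outcome is drawn from the posterior mean kernel. Let $p$ be the law obtained by drawing it from $p^{\vartheta_h}$ instead. Then $p\ll q$, because $\vartheta_h$ has positive posterior mass. Since $(\tau_k,\theta^*)$ and $(\tau_k,\hat\theta_k)$ have the same law, the $k$-th term of (1) equals

$$(H-n)\big(\mathbb E_{p^{\otimes n}}F_k-\mathbb E_{q^{\otimes n}}F_k\big).$$

The laws $p$ and $q$ differ only in the conditional law of the current outcome. So $D_\lambda(p\|q)$ is the expected divergence between these conditional laws. The index $k-t_h$ takes each value in $[L]$ with probability $1/(2L-1)$, which gives $D_\lambda(p\|q)=\psi/(2L-1)$.

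By (5) and Lemma 3, we can choose $F_k$ so that the $k$-th term is at least $(H-n)\lambda/12$. Set $F_k=0$ in the other episodes. Then

$$\mathrm{Gap}(\alpha)\ge L(H-n)\lambda/12\ge HK\lambda/48.$$

Lemma 1 maps a fixed rule to a fixed rule and keeps the law of $\theta^*$, so it produces an independent setup. Hence $\mathfrak R^\otimes\ge HK\lambda/96$. Let $\lambda\uparrow\lambda^*/6$. ∎

### B.3 Proof of Corollary 1

Since $D_\lambda\le D_0$, the definition of $\lambda^*$ gives $\lambda^*K\le H\Psi_K(0)$. Theorem 2 then gives $\mathfrak P^\otimes(K,H)\le3H^2\Psi_K(0)$.

Now apply the construction above to any experiment of length $K$, with horizon $2$, one copy and no delay. Let $F_k$ be the indicator that the current outcome is more likely under the sample than under the posterior mean. The gap is half the value of the experiment for $D_0$. Lemma 1 gives $\mathfrak R(K,2)\ge\Psi_K(0)/4$. ∎

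### B.4 Proof of Theorem 3

**Reduction to a finite class.** Changing the logits by at most $\varepsilon=(HK)^{-2}$ changes each outcome law by at most $2\varepsilon$ in total variation. It therefore changes the law of the run by at most $2HK\varepsilon$, and each value by at most $2H^2\varepsilon$. The expected regret of any learner changes by at most $6$. By Theorem 1(b), the value of $\mathfrak P$ for $\mathcal F$ is at most twice its value for the net, plus $12$. We may thus assume $|\mathcal F|=N$.

Fix a stage $h$ and write $f=\theta_h^*$, $g_k=\hat\theta_{k,h}$ and $x_k=x_{k,h}$. For $g\in\mathcal F$, put

$$\xi_g(z,z')=\min\big\{1,\ \big((g-f)(z)-(g-f)(z')\big)^2\big\}.$$

For an input $x=(z_1,\dots,z_u)$, let $q=p^f(\cdot\mid x)$, $p=p^g(\cdot\mid x)$ and $w_j=p_j/q_j\le e^{4B}$. Then $\xi_g(z_j,z_l)=\min\{1,\log^2(w_j/w_l)\}$. Define

$$E_j=\sum_lq_l\,\xi_g(z_j,z_l),\qquad E(x,g)=\sum_jq_jE_j,\qquad\mathsf h^2(x,g)=\sum_jq_j(\sqrt{w_j}-1)^2.$$

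**Comparing divergences.** For all $w>0$ we have $|\sqrt w-1|\ge\frac13\min\{1,|\log w|\}$. Also $\min\{1,(a-b)^2\}\le2\min\{1,a^2\}+2\min\{1,b^2\}$. Together these give

$$E(x,g)\le36\,\mathsf h^2(x,g).\tag{6}$$

Next, $w_j-1=\sum_lq_l(w_j-w_l)$. If $|\log(w_j/w_l)|\le1$, then $|w_j-w_l|\le2w_j|\log(w_j/w_l)|$. Otherwise we use $|w_j-w_l|\le e^{4B}$. By Cauchy–Schwarz,

$$|w_j-1|\le2w_j\sqrt{E_j}+e^{4B}E_j.$$

If $E_j\le1/16$, substitute $w_j\le1+|w_j-1|$ and rearrange. If $E_j>1/16$, use $|w_j-1|\le e^{4B}$. In both cases $|w_j-1|\le4\sqrt{E_j}+16e^{4B}E_j$. For $a,b\ge0$ and $0\le t\le a+b$, we have $\min\{t,t^2/\lambda\}\le4a^2/\lambda+2b$. Hence

$$D_\lambda(p\|q)\le\big(64/\lambda+32e^{4B}\big)E(x,g).\tag{7}$$

**The sample fits the past.** This step is the usual likelihood argument. Let $\delta=1/(4K^2)$ and $\beta=\log(N/\delta)$. Let $\mathcal L_k(g)$ be the log-likelihood of $g$ on the stage-$h$ outcomes before episode $k$, and put $\Lambda_k(g)=\mathcal L_k(g)-\mathcal L_k(f)$. Given the instance, both

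$$e^{\Lambda_k(g)}\qquad\text{and}\qquad\exp\Big(\tfrac12\Lambda_k(g)+\tfrac12\sum_{i<k}\mathsf h^2(x_i,g)\Big)$$

are non-negative supermartingales starting at $1$. For the second, note that $\sum_jq_j\sqrt{w_j}=1-\mathsf h^2/2$.

Apply Markov's inequality and a union bound over $g$ to the first. With probability at least $1-\delta$, the function $f$ lies in

$$\mathcal C_k=\{g:\mathcal L_k(g)\ge\max_{g'}\mathcal L_k(g')-\beta\}.$$

This set is determined by $\tau_k$, so $g_k\in\mathcal C_k$ with the same probability, and in that case $\Lambda_k(g_k)\ge-\beta$. The same argument for the second supermartingale now shows that $\sum_{i<k}\mathsf h^2(x_i,g_k)\le3\beta$ with probability at least $1-2\delta$. By (6), this implies $\sum_{i<k}E(x_i,g_k)\le108\beta$.

Given the entire run, draw independent pairs $\zeta_1,\dots,\zeta_K$, where $\zeta_i$ consists of two entries of $x_i$ sampled independently from $p^f(\cdot\mid x_i)$. The conditional mean of $\xi_{g_k}(\zeta_i)$ is $E(x_i,g_k)$. A variable $\xi\in[0,1]$ satisfies $\mathbb E e^\xi\le e^{2\mathbb E\xi}$. By a Chernoff bound and a union bound over $k$, with probability at least $1-3K\delta\ge1-1/K$,

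$$\sum_{i<k}\xi_{g_k}(\zeta_i)\le217\beta\qquad\text{for all }k\in[K].\tag{8}$$

**Eluder counting.** We follow Russo and Van Roy (2013). Assume (8) and fix $t\in[1/K,1)$. Take the indices $k$ with $\xi_{g_k}(\zeta_k)>t$ in increasing order. Place each in the first bucket whose current members $i$ satisfy $\sum_i\xi_{g_k}(\zeta_i)\le t$.

By (8), at most $217\beta/t+1$ buckets are used. Since $t<1$, no term in an accepting sum is truncated. Each bucket is therefore an eluder sequence at scale $\sqrt t$ and has at most $d_E$ members. Thus

$$\sum_k\xi_{g_k}(\zeta_k)\le1+\int_{1/K}^1\Big(\frac{217\beta}t+1\Big)d_E\,dt=O(\Gamma).$$

The failure of (8) adds at most $1$ in expectation, so $\mathbb E\sum_kE(x_k,g_k)=O(\Gamma)$. By Lemma 4 and (7), the Bayesian regret is

$$O\big(\lambda HK+H^2\Gamma/\lambda+e^{4B}H^2\Gamma\big).$$

Choose $\lambda=\min\{1,\sqrt{H\Gamma/K}\}$. ∎

### B.5 Proof of Theorem 4

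**Lower bound.** The experiment resembles apple tasting (Helmbold et al., 2000). Let $m=\lceil\sqrt K\rceil$, so that $2\le m\le M$, and take the uniform prior on $[m]$. If $\hat\vartheta_k$ is the smallest point in the support of the posterior, query that point. Otherwise use the null input.

When the posterior is uniform on $i\ge2$ points, a query occurs with probability $1/i\ge1/m$. It then contributes $D_1=2(1-1/i)\ge1$.

Condition on $\vartheta^*>m/2$, which has probability at least $1/2$. While fewer than $m/2$ queries have been made, the posterior is uniform on more than $m/2$ points, and a query occurs with probability less than $2/m$. By Markov's inequality, the number of queries reaches $m/2$ within $t\le K/8$ rounds with probability at most $4t/m^2\le1/2$.

Each round $k\le K/8+1$ therefore contributes at least $1/(4m)$ in expectation. This gives $\Psi_K(1)\ge K/(32m)\ge\sqrt K/64$. By monotonicity, $\lambda=H/(64\sqrt K)\le1$ satisfies $H\Psi_K(\lambda)\ge\lambda K$. Theorem 2 yields $\mathfrak R\ge\mathfrak R^\otimes=\Omega(H^2\sqrt K)$.

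**Upper bound.** Fix any task and prior. Use $D_\lambda\le D_0$ in Lemma 4 and let $\lambda\to0$. PSRL then satisfies

$$\mathbb E[\mathrm{Reg}(K)]\le4H\sum_{k,h}\Pr\big(x_{k,h}\text{ separates }\hat\theta_{k,h}\text{ from }\theta_h^*\big).$$

Fix $h$ and $t>0$. Let $\nu_k$ be the posterior of $\theta_h^*$ given $\tau_k$, and let $\nu_{K+1}$ be its final posterior. Call a threshold *balanced* if both of its sides have $\nu_k$-mass greater than $t$.

The union of all sides of mass at most $t$ has mass at most $2t$, because the lower sides are nested and so are the upper sides. If an unbalanced threshold separates $\hat\theta_{k,h}$ from $\theta_h^*$, one of the two lies in this union. This has probability at most $4t$.

If $x_{k,h}$ is balanced, then $\nu_{k+1}$ is supported on a set of $\nu_k$-mass less than $1-t$, so $\mathrm{KL}(\nu_{k+1}\|\nu_k)\ge t$. The expected sum of these divergences equals the expected decrease in entropy, which is at most $\log M$. The expected number of balanced inputs at stage $h$ is thus at most $(\log M)/t$.

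For each $h$, the sum over $k$ is therefore at most $4tK+(\log M)/t$. At $t=\sqrt{\log M/(4K)}$ this equals $4\sqrt{K\log M}$. Hence $\mathfrak R\le\mathfrak P\le16H^2\sqrt{K\log M}$. ∎
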